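\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\allowdisplaybreaks

\title{The price of a monotone adversary in the densest submatrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the densest submatrix problem, which asks for the $m\times n$ submatrix of a binary $M\times N$ matrix that contains the most ones. A convex relaxation that recovers a planted dense submatrix continues to do so after a monotone adversary adds ones inside it and deletes ones outside it. For square blocks in square matrices, this robustness is believed to be essentially free. We show that for other shapes it has a polynomial price, and we determine that price. We define an explicit quantity $\Gamma$, depending on the four dimensions and the two densities, and prove that a semidefinite relaxation of polynomial size is exact against every monotone adversary when $\Gamma$ is polynomially large. When $\Gamma$ is polynomially small and the densities are comparable, we construct an adversary whose output cannot be distinguished from pure noise by low-degree polynomials. The results cover all polynomial aspect ratios and both dense and sparse noise. The new threshold can be polynomially better than that of the nuclear norm relaxation, and polynomially worse than that of counting row sums in the absence of an adversary. For square matrices with weak signal it coincides with the nuclear norm threshold. If the noise is dense and both sides of the block exceed $\sqrt N$, we also derive this optimality from the planted clique conjecture.
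\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the \emph{densest $m\times n$-submatrix problem}: among the $m\times n$ submatrices of a binary $M\times N$ matrix, find one with the most ones. Building on~\cite{AV,Ames}, Bombina and Ames~\cite{BA} proved that a nuclear norm relaxation solves this problem when the input is random, with density $q$ on a sufficiently large planted block and density $p<q$ elsewhere. Their model allows the block and the matrix to have unrelated shapes. Put $\lambda^2=(q-p)^2/q$. Provided that $m\lambda^2$ and $n\lambda^2$ are large, the relaxation succeeds when
\begin{equation}\label{eq:intro-nuc}
\lambda^2mn\gg\max\{M,N\};
\end{equation}
see also~\cite{OAA}. This condition is disappointing for unbalanced instances. Sorting the row sums or the column sums already locates the block when
\begin{equation}\label{eq:intro-deg}
\lambda^2\max\{m^2/M,\;n^2/N\}\gg1,
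\end{equation}
which can be weaker than~\eqref{eq:intro-nuc} by a polynomial factor.

However, the relaxation has a property that sorting lacks. It remains exact if a \emph{monotone adversary}~\cite{BS,FKi} adds ones inside the planted block and deletes ones outside it. We therefore ask: \emph{is the gap between~\eqref{eq:intro-nuc} and~\eqref{eq:intro-deg} a defect of the nuclear norm, or must every efficient method with this robustness pay it?}

We show that part of the gap can be removed and give a matching lower bound for the rest. Let
\[
r=\left\lceil\frac{\log(N/n)}{\log(m\lambda^2)}\right\rceil,\qquad
s=\left\lceil\frac{\log(M/m)}{\log(n\lambda^2)}\right\rceil,
\]
and define
\begin{equation}\label{eq:Gamma}
\Gamma=\lambda^2\,\max\Big\{1,\frac{m}{\sqrt M}\Big\}^{1/s}\max\Big\{1,\frac{n}{\sqrt N}\Big\}^{1/r}.
\end{equation}
If $\Gamma\gg1$, then a semidefinite relaxation of polynomial size is exact against every monotone adversary. If $\Gamma\ll1$, $p\le1/2$, and $q\le2p$, then an adversary that only deletes ones can hide the block from all polynomials of degree up to a small power of the dimension. The second statement is an unconditional theorem about polynomials, and only evidence about general algorithms. In part of the region $\Gamma\ll1$, we also prove hardness for all polynomial-time algorithms under the planted clique conjecture.

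Earlier work on monotone adversaries mostly concerns balanced problems. Feige and Krauthgamer~\cite{FKr} showed that planted cliques of order $\sqrt N$ can be found despite such an adversary. Moitra, Perry, and Wein~\cite{MPW} showed that it shifts the threshold of the sparse block model by a constant factor. For planted dense subgraphs, Brennan and Bresler~\cite{BB} proved under a variant of the planted clique conjecture that it raises the detection threshold to the recovery threshold. The latter is attained by convex relaxation and is believed to be optimal even without an adversary~\cite{CX,SW}. Whether monotone deletions alone can create a computational gap is asked in~\cite{BBKS} for a different model, that of Feige and Kilian.

Two results on unbalanced certification problems are closest to ours. Buhai, Kothari, and Steurer~\cite{BKS} used sum-of-squares proofs of high constant degree to rule out unbalanced bicliques in random bipartite graphs, beyond the reach of the basic semidefinite relaxation, and gave low-degree lower bounds for that task. Their setting corresponds to $q=1$. Diakonikolas, Hopkins, Pensia, and Tiegel~\cite{DHPT} certified bounds on sparse singular values of Gaussian matrices that nearly match a lower bound of Mao and Wein~\cite{MW}. Their tradeoff is the analogue of the part of~\eqref{eq:Gamma} with $r=2$, $s=1$, and $m\ge\sqrt M$. Here we treat all $r$ and $s$, allow sparse noise, and prove exactness of the relaxation. We also realize the hard distribution by deletions alone. Other borrowed techniques are credited where they are used.

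We state the recovery guarantee in Section~\ref{sec:relax} and the lower bounds in Section~\ref{sec:limits}. They are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, respectively.

\section{Relaxation of the Densest Submatrix Problem and Perfect Recovery under Monotone Perturbations}
\label{sec:relax}

We add an adversary to the random model of~\cite{BA}.

\begin{definition}
Let $U^*\subseteq[M]$ and $V^*\subseteq[N]$ be uniformly random sets of sizes $m$ and $n$. A matrix $A\in\{0,1\}^{M\times N}$ is sampled from the \emph{planted dense $m\times n$-submatrix model} if, given these sets, its entries are independent, with mean $q$ on $U^*\times V^*$ and mean $p<q$ elsewhere. A binary matrix $A'$ is a \emph{monotone perturbation} of $A$ if $A'\ge A$ on $U^*\times V^*$ and $A'\le A$ elsewhere. A \emph{monotone adversary} is a randomized rule for choosing such an $A'$ given $(A,U^*,V^*)$.
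\end{definition}

Let $u^*,v^*$ be the characteristic vectors of $U^*,V^*$, and set
\[
X^*=u^*(v^*)^T,\qquad L=\max\{M,N\},\qquad \delta=q-p,\qquad \lambda^2=\delta^2/q\le q .
\]
We let $L\to\infty$ and assume that each of $M,N,m,n,q,\delta$ has the form $L^{c+o(1)}$ for some constant $c$. We write $f\ll g$ if $f\le L^{-\epsilon}g$ for some fixed $\epsilon>0$ and all large $L$, and $f\lesssim g$ if $f\le L^{o(1)}g$. Thus any two monomials $f,g$ in the parameters satisfy $f\lesssim g$ or $f\gg g$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $\ll1$, and \emph{with overwhelming probability} if its complement has probability $L^{-\omega(1)}$.

Throughout the paper we assume that there are fixed integers $r,s\ge1$ with
\begin{equation}\label{eq:rs}
n(m\lambda^2)^{r-1}\ll N\ll n(m\lambda^2)^r,\qquad
m(n\lambda^2)^{s-1}\ll M\ll m(n\lambda^2)^s,
\end{equation}
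and we define $\Gamma$ by~\eqref{eq:Gamma}. These relations imply
\begin{equation}\label{eq:basic}
m\ll M,\qquad n\ll N,\qquad mq\ge m\lambda^2\gg1,\qquad nq\ge n\lambda^2\gg1 .
\end{equation}
Conversely, \eqref{eq:basic} implies~\eqref{eq:rs} except at the exponents where $r$ or $s$ jumps.

Under~\eqref{eq:basic}, the planted block is the unique densest $m\times n$ submatrix w.h.p. Indeed, there are at most $L^{2i+2j}$ competitors that exchange $i$ rows and $j$ columns, and by Bernstein's inequality each ties or wins with probability $\exp(-\Omega(\lambda^2(in+jm)))$. Monotone perturbations preserve this property, so any price that the adversary imposes is computational.

Let $J$ denote the all-ones matrix. After elimination of its sparse variable, the relaxation of~\cite{BA} is
\begin{equation}\label{eq:nuc}
\min\big\{\|X\|_*+\gamma\ip{J-A}{X}\;:\;\ip{J}{X}=mn,\ 0\le X\le J\big\},
\end{equation}
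where $\gamma>0$. The following proposition locates its threshold. Its first part is essentially known~\cite{BA,CX,OAA}. We include a proof of both parts in Appendix~\ref{app:nuc}.

\begin{proposition}\label{prop:nuc}
Let $A$ be sampled from the planted dense $m\times n$-submatrix model. If $\lambda^2mn\gg L$, then $X^*$ is w.h.p.\ the unique solution of~\eqref{eq:nuc} for $\gamma=2/(\delta\sqrt{mn})$. If $\lambda^2mn\ll L$, $p\le1/2$, and $q\le2p$, then w.h.p.\ $X^*$ is not optimal for any $\gamma$.
\end{proposition}

Program~\eqref{eq:nuc} depends on $m$ and $n$ only through their product. We restore the shape of the block using Lasserre's hierarchy~\cite{Las}. Consider the constraints
\begin{equation}\label{eq:axioms}
u_i^2-u_i=0,\qquad v_j^2-v_j=0,\qquad \sum_{i=1}^Mu_i-m=0,\qquad \sum_{j=1}^Nv_j-n=0 .
\end{equation}
A \emph{pseudoexpectation of degree $2d$} is a linear functional $\pE$ on polynomials in $(u,v)$ of degree at most $2d$ that satisfies $\pE1=1$, is nonnegative on squares, and vanishes on multiples of the left-hand sides in~\eqref{eq:axioms}. For fixed $d\ge2$, the problem
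\begin{equation}\label{eq:sos}
\min\big\{\ip{J-A}{X}\;:\;X=\pE[uv^T]\text{ for a pseudoexpectation $\pE$ of degree }2d\big\}
\end{equation}
is a semidefinite program of size $L^{O(d)}$. Its feasible points satisfy $0\le X\le J$ and $\ip JX=mn$.

If $A'$ is a monotone perturbation of $A$ and $0\le X\le J$, then
\begin{equation}\label{eq:mono}
\ip{A'-A}{X^*-X}\ge0,
\end{equation}
because every term of the inner product is nonnegative. Hence, as in~\cite{FKi,FKr}, if $X^*$ is the unique solution of~\eqref{eq:nuc} or~\eqref{eq:sos} for $A$, then it is also the unique solution for $A'$. Our recovery guarantee is the following.

\begin{theorem}\label{thm:upper}
Let $A$ be sampled from the planted dense $m\times n$-submatrix model with $0\le p<q\le1$, and suppose that $\Gamma\gg1$. There is an integer $d$, depending only on $r$ and $s$, for which the following holds with high probability: $X^*$ is the unique optimal solution of~\eqref{eq:sos} for every monotone perturbation of $A$.
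\end{theorem}

\section{The Limits of Robust Recovery}
\label{sec:limits}

Let $\mathcal Q$ be the law of an $M\times N$ matrix with independent Bernoulli entries of mean $p_0=p-\delta/2$. By~\eqref{eq:basic}, Bernstein's inequality, and the union bound, w.h.p.\ such a matrix has no $m\times n$ submatrix of density at least $p+\delta/2$. The planted block has at least this density w.h.p. Any robust recovery algorithm therefore yields a test between $\mathcal Q$ and the output of any monotone adversary: run the algorithm and check the density of its answer. The next theorem shows that low-degree polynomials cannot perform this test.

\begin{theorem}\label{thm:lower}
Suppose that $p\le1/2$, $q\le2p$, and $\Gamma\ll1$. There are a constant $c>0$ and a monotone adversary, which only deletes ones, whose output law $\mathcal P$ satisfies
\[
|\E_{\mathcal P}f-\E_{\mathcal Q}f|\le L^{-c}\sqrt{\Var_{\mathcal Q}f}
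\]
for all large $L$ and all polynomials $f$ of degree at most $L^c$ in the matrix entries.
\end{theorem}

Bounds of this form are standard evidence of computational hardness~\cite{KWB}, although they do not imply it in general~\cite{HW}. For dense noise we also give a reduction. The \emph{planted clique conjecture} states that, for $k\ll\sqrt K$, no randomized polynomial-time algorithm distinguishes with constant advantage between the random graph $G(K,1/2)$ and the same graph with a planted $k$-clique.

\begin{theorem}\label{thm:pc}
Let $p\in(0,1)$ be fixed and suppose that $\lambda^2mn\ll\min\{m^2,n^2,M,N\}$. Under the planted clique conjecture, no randomized polynomial-time algorithm recovers the planted block with probability at least $2/3$ against every monotone adversary, for all given block sizes $m'\in[m/2,2m]$ and $n'\in[n/2,2n]$.
\end{theorem}

We illustrate these results with square matrices, taking $M=N$, $p\le1/2$, and $q\le2p$. For comparison, suppose that there is no adversary and that $\lambda^2n^2\gg N$. The planted row sums are then elevated by $n\delta\gg\sqrt{Nq}$, so they identify $U^*$, and the column sums over $U^*$ identify $V^*$. This and its transpose give~\eqref{eq:intro-deg}.

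First, let $m=N^{1/5}$ and $n=N^{4/5}$. Row sums succeed as soon as $\lambda^2\gg N^{-1/5}$, whereas~\eqref{eq:nuc} fails whenever $\lambda\ll1$. For $N^{-1/10}\ll\lambda^2\ll1$ we have $r=2$ and $\Gamma=\lambda^2N^{3/20}\gg1$. For $\lambda^2\ll N^{-1/10}$ we have $r\ge3$ and $\Gamma\le\lambda^2N^{1/10}\ll1$. The threshold for robust recovery is thus $\lambda^2=N^{-1/10}$, strictly between the other two.

Next, suppose that $\lambda^2\ll N^{-1/4}$, as is always the case for sparse noise with $p\ll N^{-1/4}$. If $\lambda^2mn\ll N$, then $r,s\ge2$ and
\[
\Gamma^2\le\lambda^4\max\{mn/N,\sqrt N\}\ll1 .
\]
In this regime the nuclear norm relaxation attains the threshold of Theorem~\ref{thm:lower} for blocks of every shape.

Finally, let $p=1/2$ and $m,n\ge\sqrt N$. The hypothesis of Theorem~\ref{thm:pc} becomes $\lambda^2mn\ll N$, so the optimality of~\eqref{eq:nuc} among robust methods follows from the planted clique conjecture. For $m=N^{0.6}$ and $n=N^{0.85}$, the adversary raises the required value of $\lambda^2$ from $N^{-0.6}$ to $N^{-0.45}$.

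\section{Derivation of the Recovery Guarantee}
\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. The letter $C$ denotes constants that depend only on $r$ and $s$. For polynomials in $(u,v)$, write $f\preceq g$ if $g-f$ is a sum of squares plus a combination of the constraints~\eqref{eq:axioms}, with all degrees bounded in terms of $r$ and $s$. This implies $\pE f\le\pE g$ once $d$ is large enough. We use two standard rules.
\begin{itemize}
\item[(R1)] The relation $0\preceq f$ is preserved by sums, and by products of boundedly many factors. In particular, $\pm f\preceq g$ and $\pm f'\preceq g'$ imply $\pm ff'\preceq gg'$.
\item[(R2)] If a univariate polynomial $\phi$ is nonnegative on $\R$, then $\phi(f)\succeq0$. If a binary form $\phi$ is nonnegative on $\R_+^2$ and $f,g\succeq0$, then $\phi(f,g)\succeq0$.
\end{itemize}
The last statement follows by homogenizing a representation $\phi(t,1)=\phi_0(t)+t\phi_1(t)$ in which $\phi_0,\phi_1$ are sums of squares.

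We measure the distance from the planted solution by
\[
y_i=(u_i-u_i^*)^2,\qquad z_j=(v_j-v_j^*)^2,\qquad S=\sum_iy_i,\qquad T=\sum_jz_j .
\]
Modulo~\eqref{eq:axioms} we have $y_i^2=y_i$, $u_i-u_i^*=(1-2u_i^*)y_i$, and $\sum_{i\in U^*}u_i=m-S/2$, and similarly for $z$. Hence $0\preceq y_i,z_j\preceq1$, $0\preceq S\preceq2m$, and $0\preceq T\preceq2n$.

Call a random $M\times N$ matrix a \emph{noise matrix} if its entries are independent, lie in $[-1,1]$, and have mean zero and variance at most $q$. The theorem rests on the following inequality.

\begin{lemma}\label{lem:bilinear}
If $\Gamma\gg1$ and $H$ is a noise matrix, then $y^THz\preceq o(\delta)\,(nS+mT)$ w.h.p.
\end{lemma}

We use Bernstein's inequality mostly in the following form: a sum of independent, bounded, centered random variables of total variance $V$ has absolute value $\lesssim\sqrt V+1$ with overwhelming probability. In particular, the columns of a noise matrix satisfy
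\begin{equation}\label{eq:colnorm}
\|H_j\|^2\le2qM\quad\text{for all }j
\end{equation}
with overwhelming probability.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $U^*,V^*$ and write $A=pJ+\delta X^*+Z$. Then $Z$ is a noise matrix, and so is the matrix with entries $H_{ij}=(1-2u_i^*)(1-2v_j^*)Z_{ij}$. Modulo~\eqref{eq:axioms},
\[
\ip{A}{X^*-uv^T}=\delta\Big(\frac{nS+mT}2-\frac{ST}4\Big)-(u-u^*)^TZv^*-(u^*)^TZ(v-v^*)-y^THz .
\]
Averaging $ST\preceq2nS$ and $ST\preceq2mT$ gives $ST\preceq nS+mT$. By Bernstein's inequality and~\eqref{eq:basic}, w.h.p.\ $\|Zv^*\|_\infty\lesssim\sqrt{nq}\ll n\delta$ and $\|Z^Tu^*\|_\infty\ll m\delta$. Together with Lemma~\ref{lem:bilinear}, this shows that w.h.p.
\[
\ip{A}{X^*-X}\ge\frac\delta8\,\pE[nS+mT]
\]
for every feasible $X=\pE[uv^T]$. An optimal $X$ therefore has $\pE S=\pE T=0$. In that case $\ip{X^*}{X}=\pE[(m-S/2)(n-T/2)]\ge mn$, which forces $X=X^*$. The statement for monotone perturbations follows from~\eqref{eq:mono}.
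\end{proof}

The rest of this section proves Lemma~\ref{lem:bilinear}.

\subsection{Reduction to two cases}

Put
\[
a=m\lambda^2,\qquad \kappa=2\lceil r/2\rceil,\qquad \Lambda=N+\sqrt{NM^r}+M^{r-1}\big(\sqrt M+1/q\big).
\]

\begin{lemma}\label{lem:cases}
If $\Gamma\gg1$, then, after exchanging rows and columns if necessary, one of the following holds.
\begin{itemize}
\item[]\textbf{Case 1.} $na^r\gg N+\min\{M^r,\;m^r(\sqrt N+q^{-r})\}$.
\item[]\textbf{Case 2.} $r\ge2$, $N\gg M^{r-1}$, $na\gg M$, and $na^r\gg\Lambda$. Moreover, if $r\ge3$, then $n^2a^\kappa\gg M(N+M^{\kappa-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
We always have $na^r\gg N$. If $n\lambda^{2r}\gg\sqrt N$, then $q^{-r}\le\lambda^{-2r}\le\sqrt N$, and Case~1 holds. This covers $m\lesssim\sqrt M$, where $\Gamma\gg1$ forces $n\lambda^{2r}\gg\sqrt N$. By symmetry it also covers $n\lesssim\sqrt N$.

Now let $m\gg\sqrt M$ and $n\gg\sqrt N$, and assume without loss of generality that $M\lesssim N$. Then $na\ge\Gamma\sqrt{MN}\gg M$. Hence $s=1$, and $\Gamma\gg1$ reads $na^r\gg\sqrt{NM^r}$. If $r=1$, we are in Case~1. If $a\gg\sqrt M$, the first paragraph applies to the transpose. So suppose that $r\ge2$ and $a\lesssim\sqrt M$.

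Dividing $na^r\gg\sqrt{NM^r}$ by $na^{r-1}\ll N$ gives $a\gg\sqrt{M^r/N}$, and so $N\gg M^{r-1}$. It follows that $na^r\gg M^{r-1/2}$. Since $q\ge a/M$, we also have $qna^r\gg(a/M)\sqrt{NM^r}\gg M^{r-1}$. Thus $na^r\gg\Lambda$.

Finally, let $r\ge3$. Then $n\gg\sqrt{NM^r}/a^r\gtrsim\sqrt N\gg M$, so $n^2a^\kappa\gg MN$. This suffices for even $r$. For odd $r$ we have $na\gtrsim na^r/M^{(r-1)/2}\gg M^{3/2}$, and hence $n^2a^{r+1}\gg M^{3/2}M^{r-1/2}=M^\kappa$.
\end{proof}

Fix $\epsilon>0$ so small that $b=aL^{-\epsilon}$ satisfies $b\gg1$ and the relations of the relevant case hold with $b$ in place of $a$. Define
\[
\tau=\sqrt{bqm},\qquad w_j=\frac1\tau\sum_iH_{ij}y_i,\qquad \Delta=T+\frac nmS .
\]
Note that $\tau^2\ge b\ge1$ and $\tau/m=\delta L^{-\epsilon/2}$. It therefore suffices to prove that w.h.p.
\begin{equation}\label{eq:goal}
\sum_jz_jw_j\preceq C\Delta .
\end{equation}

\subsection{A bound on the moments of $w$}

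We need a consequence of the matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp}. That inequality implies that a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose expectation has norm at most $1$, has norm greater than $8$ with probability at most $De^{-1/R}$.

\begin{lemma}\label{lem:chernoff}
Let $Y_j$ be independent positive semidefinite $D\times D$ matrices, let $R>0$, and put $\Sigma=\sum_j\E Y_j+R(\log L)^2I$. The probability that $\max_j\|Y_j\|\le R$ but $8\Sigma-\sum_jY_j$ is not positive semidefinite is at most $De^{-(\log L)^2}$.
\end{lemma}

\begin{proof}
Apply the stated inequality to the matrices $\Sigma^{-1/2}Y_j\Sigma^{-1/2}\,\mathbf 1\{\|Y_j\|\le R\}$.
\end{proof}

The next lemma adapts two known moment certificates, the spectral one of~\cite{BBH} and the entrywise one of~\cite{BKS,DKKPP}. We keep a factor $S/m$, which is needed for exactness.

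\begin{lemma}\label{lem:moment}
For every noise matrix $H$ and fixed $k\ge1$, w.h.p.
\[
\sum_jw_j^{2k}\preceq L^{o(1)}\,b^{-k}\Big(N+\min\big\{M^k,\;m^k(\sqrt N+q^{-k})\big\}\Big)\frac Sm .
\]
\end{lemma}

\begin{proof}
Expand $\Psi=\sum_j(\tau w_j)^{2k}$ as a sum over tuples $(i_1,\dots,i_{2k})$ of the monomials $y_{i_1}\cdots y_{i_{2k}}\succeq0$, with coefficients $\sum_jH_{i_1j}\cdots H_{i_{2k}j}$. The sum of the monomials having exactly $l$ distinct indices is $\preceq CS^l\preceq Cm^l\,S/m$. The expected coefficient of such a monomial is at most $Nq^l$, and it vanishes if $l>k$. Since $qm\ge1$,
\[
\E\Psi\preceq CN(qm)^k\,S/m .
\]
By Bernstein's inequality, each coefficient is within $L^{o(1)}(\sqrt{Nq^l}+1)$ of its mean. Summing over $l\le2k$ gives
\[
\Psi\preceq\E\Psi+L^{o(1)}(\sqrt N\,q^k+1)\,m^{2k}\,S/m .
\]
Alternatively, $\Psi$ is the quadratic form of $\sum_jH_j^{\otimes k}(H_j^{\otimes k})^T$ evaluated at $y^{\otimes k}$. Lemma~\ref{lem:chernoff} and~\eqref{eq:colnorm} give
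\[
\Psi\preceq8\E\Psi+L^{o(1)}(qM)^kS^k\preceq8\E\Psi+L^{o(1)}(qMm)^k\,S/m .
\]
Dividing by $\tau^{2k}=(bqm)^k$ completes the proof.
\end{proof}

This settles Case~1. Indeed, (R2) gives $z_jw_j\preceq z_j(1+w_j^{2r})\preceq z_j+w_j^{2r}$, and Lemma~\ref{lem:moment} gives $\sum_jw_j^{2r}\preceq nS/m$. These imply~\eqref{eq:goal}.

\subsection{The second case}

In Case~2 the bound of Lemma~\ref{lem:moment} on the $2r$th moment may be too large. We bound instead the lower moment
\[
\Phi=\sum_jz_jw_j^\kappa\succeq0,
\]
which retains the variables $z_j$. Since $\sum_jz_jw_j\preceq T+\Phi$, it is enough to show that $\Phi\preceq C\Delta$. All estimates below hold w.h.p.

\medskip\noindent\emph{Step 1: passing to multilinear polynomials.}
Fix $j$ and put $x_{ij}=H_{ij}y_i/\tau$. Let $h_{l,j}$ be the $l$th elementary symmetric polynomial of $x_{1j},\dots,x_{Mj}$, and let $P_{k,j}=\sum_ix_{ij}^k$. Thus $P_{1,j}=w_j$. Put $B_j=1+P_{2,j}$. Then $B_j\succeq1$, and $\pm P_{k,j}\preceq B_j$ for all $k\ge2$. We omit the index $j$ for the moment.

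Assign the weight $l+2g$ to a product $\Pi=w^lP_{k_1}\cdots P_{k_g}$ with all $k_i\ge2$. We claim that if $\Pi$ has weight at most $2k$ and $\Pi\ne w^{2k}$, then for every $\eta>0$,
\begin{equation}\label{eq:weight}
\pm\Pi\preceq\eta w^{2k}+C_\eta B^k .
\end{equation}
For $g=0$ this follows from (R2). For $g\ge1$ and even $l$, (R1) gives $\pm\Pi\preceq(w^2)^{l/2}B^{k-l/2}$ with $l/2<k$, and we apply (R2) to a binary form in $(w^2,B)$. For $g\ge1$ and odd $l$ we have $l+1+2g\le2k$, and $\pm2w^l\preceq w^{l-1}+w^{l+1}$ reduces the claim to the same estimate.

By Newton's identities, $l!\,h_l-w^l$ is a linear combination of such products with $g\ge1$ and weight at most $l$. Hence~\eqref{eq:weight} gives
\begin{align}
w^\kappa&\preceq2\,r!\,w^{\kappa-r}h_r+CB^{\kappa/2},\label{eq:newton1}\\
w^{2(\kappa-r)}h_l^2&\preceq C\big(w^{2\kappa-2}+B^{\kappa-1}\big)\qquad(0\le l\le r-1).\label{eq:newton2}
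\end{align}

To control $B_j$, note that $H'_{ij}=H_{ij}^2-\E H_{ij}^2$ defines another noise matrix. Let $w'_j$ be the corresponding linear forms. Then $B_j\preceq1+qS/\tau^2+w'_j/\tau\preceq3+w_j'/\tau$, and therefore $B_j^{2r-2}\preceq C+Cb^{-1}(w'_j)^{2r-2}$. Apply Lemma~\ref{lem:moment} to $H'$ with $k=r-1$, and recall that $M^{r-1}\ll N\ll nb^r$. We obtain
\begin{equation}\label{eq:B}
\sum_jz_jB_j^k\preceq\sum_jz_jB_j^{2r-2}\preceq C\Delta\qquad(k\le2r-2).
\end{equation}
This range includes $k=\kappa/2$ and $k=\kappa-1$. Writing $c_j=z_jw_j^{\kappa-r}$, we conclude from~\eqref{eq:newton1} that
\begin{equation}\label{eq:Phi1}
\Phi\preceq2\,r!\sum_jc_jh_{r,j}+C\Delta .
\end{equation}

\medskip\noindent\emph{Step 2: squaring in one row index.}
We now use a device familiar from certificates for tensors of odd order~\cite{HSS}. Let $Y=(\prod_{i\in I}y_i)_I$, where $I$ ranges over the $(r-1)$-subsets of $[M]$. Let $F_j$ be the matrix with rows indexed by $k\in[M]$, columns indexed by these subsets, and entries
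\[
F_j(k,I)=\mathbf 1\{k\notin I\}\prod_{i\in I\cup\{k\}}H_{ij}.
\]
With $\psi=\tau^{-r}\sum_jc_jF_jY$, we have $r\sum_jc_jh_{r,j}=y^T\psi$. Since $2y^T\psi\preceq\frac nmS+\frac mn\|\psi\|^2$, inequality~\eqref{eq:Phi1} gives
\begin{equation}\label{eq:Phi2}
\Phi\preceq C\Delta+C\,\frac mn\|\psi\|^2 .
\end{equation}
Let $W$ be the symmetric block matrix whose $(j,j')$ block is $F_{j'}^TF_j$ for $j\ne j'$, and zero for $j=j'$. Then
\begin{equation}\label{eq:split}
\tau^{2r}\|\psi\|^2=(c\otimes Y)^TW(c\otimes Y)+\sum_jc_j^2\|F_jY\|^2 .
\end{equation}
The blocks $F_j^TF_{j'}$ would give the same identity, but the following bound depends on the order that we have chosen. Its proof is in Appendix~\ref{app:W}.

\begin{lemma}\label{lem:W}
$\E\|W\|\lesssim q^r\Lambda$.
\end{lemma}

\noindent\emph{Step 3: bounding the two terms of~\eqref{eq:split}.}
By Lemma~\ref{lem:W} and Markov's inequality, $\|W\|\ll q^rnb^r$. Moreover, $\|Y\|^2\preceq(2m)^{r-1}$ and $\|c\|^2\preceq T+\Phi$, since $c_j^2$ equals $z_j$ or $z_jw_j^2$. Hence
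\begin{equation}\label{eq:off}
\frac mn\,\tau^{-2r}(c\otimes Y)^TW(c\otimes Y)\preceq o(1)\,(T+\Phi).
\end{equation}
For the second term, removing the $k$th variable from an elementary symmetric polynomial gives
\[
\tau^{1-r}(F_jY)_k=H_{kj}\sum_{l=0}^{r-1}(-x_{kj})^{r-1-l}h_{l,j}.
\]
Since $x_{kj}^2\preceq1$, the Cauchy--Schwarz inequality and~\eqref{eq:colnorm} yield $\tau^{2-2r}\|F_jY\|^2\preceq CqM\sum_{l<r}h_{l,j}^2$. By~\eqref{eq:newton2} and~\eqref{eq:B},
\begin{equation}\label{eq:diag}
\frac mn\,\tau^{-2r}\sum_jc_j^2\|F_jY\|^2\preceq\frac{CM}{nb}\Big(\Delta+\sum_jz_jw_j^{2\kappa-2}\Big).
\end{equation}
Recall that $M\ll nb$. If $r=2$, the last sum equals $\Phi$. If $r\ge3$, then Lemma~\ref{lem:moment} with $k=\kappa-1$ and the last relation of Case~2 give
\[
\frac M{nb}\sum_jw_j^{2\kappa-2}\preceq L^{o(1)}\,\frac{M(N+M^{\kappa-1})}{nb^\kappa}\,\frac Sm\preceq o(1)\,\Delta .
\]
In either case the right-hand side of~\eqref{eq:diag} is $\preceq o(1)(\Delta+\Phi)$. Substituting this and~\eqref{eq:off} into~\eqref{eq:Phi2} gives $\Phi\preceq C\Delta+o(1)\Phi$, and hence $\Phi\preceq C\Delta$. This proves~\eqref{eq:goal} and Lemma~\ref{lem:bilinear}.\qed

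\section{Derivation of the Lower Bounds}
\label{sec:lower}

We first prove Theorem~\ref{thm:lower}. We keep the notation $a=m\lambda^2$. Our construction uses only~\eqref{eq:basic} and the two relations
\begin{equation}\label{eq:hard}
na^{r-1}\ll N,\qquad
\Gamma':=\lambda^2\max\Big\{1,\frac m{\sqrt M}\Big\}\max\Big\{1,\frac n{\sqrt N}\Big\}^{1/r}\ll1 .
\end{equation}
These follow from $\Gamma\ll1$ if $s=1$ or $m\lesssim\sqrt M$. They hold for the transpose if $r=1$ or $n\lesssim\sqrt N$. In the remaining case we have $r,s\ge2$, so $\lambda^2mn\ll\min\{M,N\}\le\sqrt{MN}$, and~\eqref{eq:hard} holds with $r$ replaced by $1$. We may therefore assume~\eqref{eq:hard}.

The adversary will use the other columns to cancel the first $2r-1$ moments of the planted ones. Moment matching of this kind is standard in lower bounds for robust estimation~\cite{DKS}, and related adjustments appear in~\cite{BKS}. The additional requirement here is that the cancellation be achieved by deletions.

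\subsection{Construction of the adversary}

Let $\sigma^2=p_0(1-p_0)$, and note that $\sigma^2\ge p/4\ge q/8$. Put $\theta=3\delta/(2\sigma)=O(\lambda)$. Define $x_i=1$ for $i\in U^*$ and $x_i=-m/(M-m)$ otherwise, so that $\sum_ix_i=0$. For a column $\alpha\in\{0,1\}^M$, let
\[
\chi_i=(\alpha_i-p_0)/\sigma,\qquad \xi_i=\theta x_i\chi_i .
\]
Densities below are taken with respect to independent Bernoulli entries of mean $p_0$. Thus $1+t\xi_i$ is the density of a Bernoulli variable of mean $p_0+\frac32\delta tx_i$. We write $e_l$ for the $l$th elementary symmetric polynomial.

Give type $+$ to the columns in $V^*$, type $-$ to $n_-=3^{2r-1}n$ other columns chosen uniformly at random, and type $0$ to the rest. For $l\ge1$, define
\[
\mu_+(l)=1,\qquad\mu_-(l)=(-1/3)^l,\qquad
\mu_0(l)=-\frac{n+n_-(-1/3)^l}{N-n-n_-}\,\mathbf 1\{l\le2r-2\}.
\]
By the choice of $n_-$,
\begin{equation}\label{eq:cancel}
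\sum_{j=1}^N\mu_{\mathrm{type}(j)}(l)=0\quad(1\le l\le2r-1),\qquad
\sum_{j=1}^N|\mu_{\mathrm{type}(j)}(l)|\le2n\quad(l\ge2r).
\end{equation}
Given $U^*$ and the types, we would like the columns to be independent with densities
\begin{equation}\label{eq:density}
g_{\mathrm{type}}=1+\sum_{l\ge1}\mu_{\mathrm{type}}(l)\,e_l(\xi_1,\dots,\xi_M).
\end{equation}

The density $g_+=\prod_i(1+\xi_i)$ describes independent entries with mean $q$ on $U^*$ and mean in $[0,p]$ elsewhere. The density $g_-=\prod_i(1-\xi_i/3)$ describes independent entries with means in $[p-\delta,p]$. The function $g_0$ has mean one but may take negative values, so we approximate it.

\begin{lemma}\label{lem:dominate}
There are a constant $c_1>0$ and a probability density $\tilde g_0$, at $L^1$ distance at most $\exp(-L^{c_1})$ from $g_0$, under which $\Pr(\alpha_i=1\mid\alpha_1,\dots,\alpha_{i-1})\le p$ for all $i$.
\end{lemma}

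\begin{proof}
Let
\[
G_i=1+\sum_l\mu_0(l)\,e_l(\xi_1,\dots,\xi_i),\qquad D_i=\sum_l\mu_0(l)\,e_{l-1}(\xi_1,\dots,\xi_{i-1}).
\]
Then $G_0=1$, $G_M=g_0$, and $G_i=G_{i-1}+D_i\xi_i$. Put $t_i=D_i/G_{i-1}$ if $3|D_i|<G_{i-1}$, and $t_i=0$ otherwise. Define $\tilde g_0=\prod_i(1+t_i\xi_i)$. Since $t_i$ depends only on $\alpha_1,\dots,\alpha_{i-1}$, this is a probability density whose conditional means are $p_0+\frac32\delta t_ix_i\in[p-\delta,p]$.

Under the reference measure, the $\xi_i$ are independent and centered, are bounded by $6$, and have total variance $O(a)$. Let $t=L^{c_1}\le\sqrt a$. By Bernstein's inequality, outside an event $\mathcal B$ of probability $\exp(-\Omega(t^2))$, all partial sums of the $\xi_i$ are at most $t\sqrt a$ in absolute value and $\sum_i\xi_i^2=O(a)$. All higher power sums are then $O(a)$ as well. Newton's identities give $|e_l(\xi_1,\dots,\xi_i)|=O((t\sqrt a)^l)$ for all $i$ and all $l\le2r-2$. Since $\mu_0(l)=O(n/N)$, it follows that
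\[
|G_i-1|+|D_i|=O\big(t^{2r-2}na^{r-1}/N\big)=o(1)
\]
outside $\mathcal B$, provided that $c_1$ is small enough. There the product defining $\tilde g_0$ telescopes to $g_0$. Both functions have mean one and $\tilde g_0\ge0$, so their $L^1$ distance is at most $2\|g_0\|_\infty\Pr(\mathcal B)$. The lemma follows because $\|g_0\|_\infty\le L^{O(1)}$.
\end{proof}

Let $\mathcal P$ be the law obtained by choosing $U^*$ and the types at random, and then sampling independent columns with densities $g_+$, $g_-$, and $\tilde g_0$. Generate the entries of $A'\sim\mathcal P$ one at a time, by comparing independent uniform random variables with the conditional means. Generate $A$ by comparing the same variables with $q$ on $U^*\times V^*$ and with $p$ elsewhere. Then $A$ follows the planted model, $A'=A$ on the block, and $A'\le A$ elsewhere. Sampling $A'$ from its conditional law given $(A,U^*,V^*)$ defines the required adversary.

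\subsection{A bound on the low-degree moments}

We use the following estimate for sampling without replacement, which is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Let $i_1,\dots,i_{t+h}$ be a uniformly random sequence of distinct elements of $[K]$, where $t+h\le D\le\sqrt K/2$. Suppose that $f_1,\dots,f_t:[K]\to[-1,1]$ each sum to zero, and that $f_{t+1},\dots,f_{t+h}$ each have $\ell_1$ norm at most $B$. Then
\[
\Big|\E\prod_{k=1}^{t+h}f_k(i_k)\Big|\le\Big(\frac{2D}{\sqrt K}\Big)^t\Big(\frac{2B}K\Big)^h .
\]
\end{lemma}

Let $D=L^c$, and let $\mathcal P'$ be the signed measure of total mass one that is defined like $\mathcal P$, but with $g_0$ in place of $\tilde g_0$. For $G\subseteq[M]\times[N]$, put $\chi_G=\prod_{(i,j)\in G}(A_{ij}-p_0)/\sigma$. These functions are an orthonormal basis under $\mathcal Q$. View $G$ as a bipartite graph without isolated vertices. By~\eqref{eq:density},
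\[
\int\chi_G\,d\mathcal P'=\theta^{|G|}\;\E\prod_{\text{rows }i}x_i^{\deg i}\;\E\prod_{\text{columns }j}\mu_{\mathrm{type}(j)}(\deg j).
\]
We apply Lemma~\ref{lem:sample} to both expectations. Rows of degree one give functions that sum to zero, and the other rows give functions of $\ell_1$ norm at most $2m$. By~\eqref{eq:cancel}, columns of degree less than $2r$ give functions that sum to zero, and the other columns give functions of $\ell_1$ norm at most $2n$.

We now sum the squares over all $G$ with $e\le D$ edges. Such a graph is specified by two partitions of $[e]$, which record the edges that share a row or a column, and by labels for its vertices. There are at most $D^{2e}$ pairs of partitions. After summation over its label, a row of degree one contributes a factor at most $M(2D/\sqrt M)^2=4D^2$. Each of the other rows, of which there are at most $e/2$, contributes at most $16m^2/M$. Similarly, a column of degree less than $2r$ contributes at most $4D^2$, and each of the at most $e/(2r)$ other columns contributes at most $16n^2/N$. Hence
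\[
\sum_{1\le|G|\le D}\Big(\int\chi_G\,d\mathcal P'\Big)^2\le\sum_{e\ge1}(CD^6\Gamma')^e\le L^{-3c}
\]
if $c$ is small enough.

Let $f$ have degree at most $D$, with $\E_{\mathcal Q}f=0$ and $\E_{\mathcal Q}f^2=1$. The Cauchy--Schwarz inequality gives $|\int f\,d\mathcal P'|\le L^{-3c/2}$, and also $\|f\|_\infty\le L^{O(D)}$. By Lemma~\ref{lem:dominate}, $\mathcal P-\mathcal P'$ has total variation norm at most $2N\exp(-L^{c_1})$. For $c<c_1$ we conclude that $|\E_{\mathcal P}f|\le L^{-c}$. This proves Theorem~\ref{thm:lower}.\qed

\subsection{A reduction from planted clique}

We now prove Theorem~\ref{thm:pc}. The proof combines the Gaussian transformation of Ma and Wu~\cite{MaWu} with the dense Bernoulli rotations of Brennan and Bresler~\cite{BB}, which we apply with different densities on the two sides. As usual, continuous random variables can be discretized with negligible error.

Let $K=\min\{M,N\}$, and choose $k$ with $\delta\sqrt{mn}\ll k\ll\min\{m,n,\sqrt K\}$. Note that $\delta\ll1$. Take a graph on $2K$ vertices that is either uniformly random or contains a planted $2k$-clique. Keep the $K\times K$ block of its adjacency matrix that joins the two halves of the vertex set. In the planted case, the clique meets each half in $(1+o(1))k$ vertices w.h.p. Let $\beta_1,\beta_2$ be the characteristic vectors of these two sets, and put $\beta_1=\beta_2=0$ in the null case.

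Let $\varphi$ be the standard normal density and let $\nu=1/\log L$. Replace each one by a sample from $\varphi(\cdot-\nu)$, and each zero by a sample from the density proportional to $(2\varphi-\varphi(\cdot-\nu))_+$. The discarded negative part has mass $L^{-\omega(1)}$. Up to $o(1)$ in total variation, the resulting matrix $Y$ is therefore $\nu\beta_1\beta_2^T$ plus a standard Gaussian matrix.

Let $R_1\in\R^{M\times K}$ and $R_2\in\R^{N\times K}$ have independent centered Bernoulli entries with parameters $m/(kM)$ and $n/(kN)$, respectively. Lemma~\ref{lem:chernoff}, applied to the outer products of their columns, gives $\|R_1\|^2\lesssim m/k$ and $\|R_2\|^2\lesssim n/k$ w.h.p. Define $t$ by $\int_t^\infty\varphi=p-\delta$, and put $\eta=3\delta/(\nu\varphi(t))$. Then $\eta\|R_1\|\|R_2\|\ll1$. We may thus add to $\eta R_1YR_2^T$ an independent Gaussian matrix with covariance $I-\eta^2R_1R_1^T\otimes R_2R_2^T$. The sum is distributed as
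\[
\frac{3\delta}{\varphi(t)}(R_1\beta_1)(R_2\beta_2)^T+\text{a standard Gaussian matrix}.
\]
Let $A'$ be the binary matrix that indicates which of its entries exceed $t$.

In the null case, $A'$ has independent entries of mean $p-\delta$. In the planted case, each coordinate of $R_1\beta_1$ is a binomial count minus $(1+o(1))m/M$. Let $U^*$ be the set of rows whose count is positive, and define $V^*$ in the same way. These sets are uniformly random given their sizes, which are $(1+o(1))m$ and $(1+o(1))n$ w.h.p. The entries of $(R_1\beta_1)(R_2\beta_2)^T$ are at least $1-o(1)$ on $U^*\times V^*$ and at most $o(1)$ elsewhere. Given this matrix, the entries of $A'$ are independent. Their means are at least $p-\delta+(3-o(1))\delta\ge q$ on the block, and at most $p-\delta+o(\delta)\le p$ elsewhere. Thus $A'$ is, up to $o(1)$ in total variation, the output of a monotone adversary.

Run the supposed algorithm on $A'$ for every admissible pair $(m',n')$, and accept if it returns an $m'\times n'$ submatrix of density at least $p+\delta/2$. This test accepts with probability at least $2/3-o(1)$ in the planted case. By the union bound, it accepts with probability $o(1)$ in the null case. This contradicts the planted clique conjecture.\qed

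\section{Conclusions}

We have determined the exponent at which a planted dense submatrix can be recovered despite a monotone adversary, in the sense that a polynomial-size relaxation succeeds on one side and low-degree tests fail on the other. The integers $r$ and $s$ explain the form of the answer. The adversary can cancel the moments of the planted columns up to order $2r-1$, and those of the planted rows up to order $2s-1$. Each cancelled moment weakens the signal that remains available to an efficient method. For square matrices with weak signal, nothing usable remains beyond what the nuclear norm relaxation already exploits.

Several questions are left open. Our results ignore factors of $L^{o(1)}$ and exclude the exponents at which $r$ or $s$ jumps. The lower bound assumes $q\le2p$, and we do not expect $\Gamma$ to describe the threshold when $q/p$ is polynomially large. Finally, Theorem~\ref{thm:pc} covers only part of the region $\Gamma\ll1$. A reduction that cancels higher moments would place the whole threshold on the footing of a standard conjecture.

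\appendix

\section{Proof of Lemma~\ref{lem:W}}
\label{app:W}

Replace $F_j$ by $q^{-r/2}F_j$, so that the claim becomes $\E\|W\|\lesssim\Lambda$. The products $\prod_{i\in I}H_{ij}$ over distinct $r$-sets $I$ are orthogonal and have variance at most $q^r$, and each occurs $r$ times in $F_j$. Hence, for every fixed matrix $B$,
\begin{equation}\label{eq:iso}
\E\ip{F_j}{B}^2\le r\|B\|_F^2 .
\end{equation}
All bounds below hold with overwhelming probability. By~\eqref{eq:colnorm}, $\|F_j\|_F^2\le(2M)^r$. Lemma~\ref{lem:chernoff} and~\eqref{eq:iso}, applied to the outer products of the vectorized $F_j$, show that the Gram matrix $\Theta=(\ip{F_j}{F_{j'}})_{j,j'}$ satisfies
\begin{equation}\label{eq:gram}
\|\Theta\|\lesssim N+M^r .
\end{equation}
For $j\ne j'$, the $(I',I)$ entry of $F_{j'}^TF_j$ is
\[
q^{-r}\prod_{i\in I'}H_{ij'}\prod_{i\in I}H_{ij}\sum_{k\notin I\cup I'}H_{kj}H_{kj'} .
\]
The last sum has absolute value $\lesssim q\sqrt M+1$ by Bernstein's inequality. Summing squares and using~\eqref{eq:colnorm} gives
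\begin{equation}\label{eq:block}
\|F_{j'}^TF_j\|\lesssim M^{r-1}(\sqrt M+1/q)\le\Lambda .
\end{equation}

For $V\subseteq[N]$, let $W_V$ retain the blocks of $W$ with $j\in V$ and $j'\notin V$. The matrix $W$ is four times the average of $W_V$ over all $V$, and $\|W_V\|\le L^{O(1)}$ always. It therefore suffices to prove that $\|W_V\|\lesssim\Lambda$ with overwhelming probability, uniformly in the fixed set $V$. Let $Z_j=[F_{j'}^TF_j]_{j'\notin V}$, for $j\in V$, be the block rows of $W_V$.

First condition on column $j$. Then $Z_jZ_j^T=\sum_{j'\notin V}F_{j'}^TF_jF_j^TF_{j'}$ is a sum of independent positive semidefinite matrices. Applying~\eqref{eq:iso} once for each column of $F_j$ shows that each summand has expectation of norm at most $r\|F_j\|_F^2$. Lemma~\ref{lem:chernoff} and~\eqref{eq:block} give
\[
\|Z_j\|^2\lesssim NM^r+\Lambda^2\lesssim\Lambda^2 .
\]

Next condition on the columns outside $V$, so that the $Z_j$ are independent. Let $\zeta=(\zeta_{j'})_{j'\notin V}$ be a unit vector, and write $f_{j',I'}$ for column $I'$ of $F_{j'}$. Coordinate $I'$ of $Z_j\zeta$ equals $\ip{F_j}{\sum_{j'}f_{j',I'}\zeta_{j'}^T}$. By~\eqref{eq:iso},
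\[
\E\|Z_j\zeta\|^2\le r\sum_{I'}\Big\|\sum_{j'\notin V}f_{j',I'}\zeta_{j'}^T\Big\|_F^2
=r\sum_{j',j''\notin V}\Theta_{j'j''}\ip{\zeta_{j'}}{\zeta_{j''}}\lesssim N+M^r,
\]
where the last step uses~\eqref{eq:gram}. A final application of Lemma~\ref{lem:chernoff} gives
\[
\|W_V\|^2=\Big\|\sum_{j\in V}Z_j^TZ_j\Big\|\lesssim N(N+M^r)+\Lambda^2\lesssim\Lambda^2,
\]
as required.\qed

\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}

Condition on the last $h$ indices, and let $O$ be the set of unused elements. By M\"obius inversion over the set partitions $\pi$ of $[t]$, the sum of $\prod_{k\le t}f_k(i_k)$ over distinct $i_1,\dots,i_t\in O$ equals
\[
\sum_\pi\prod_{\beta\in\pi}\Big((-1)^{|\beta|-1}(|\beta|-1)!\sum_{i\in O}\prod_{k\in\beta}f_k(i)\Big).
\]
The inner sum has absolute value at most $h\le\sqrt K$ if $|\beta|=1$, and at most $K$ otherwise. In both cases it is at most $K^{|\beta|/2}$. Since $\sum_\pi\prod_\beta(|\beta|-1)!=t!\le D^t$, the whole expression has absolute value at most $(D\sqrt K)^t$. There are at least $(K/2)^t$ choices of distinct indices, so the conditional expectation is at most $(2D/\sqrt K)^t$ in absolute value. Finally, $\E\prod_{k>t}|f_k(i_k)|\le B^h/(K/2)^h$.\qed

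\section{Proof of Proposition~\ref{prop:nuc}}
\label{app:nuc}

Suppose that $\lambda^2mn\gg L$. We follow the argument of~\cite{CX}. Write $A=pJ+\delta X^*+Z$, and let
\[
Z_\perp=\big(I-u^*(u^*)^T/m\big)\,Z\,\big(I-v^*(v^*)^T/n\big).
\]
Lemma~\ref{lem:chernoff} gives $\|Z\|\lesssim\sqrt{qL}$ w.h.p., so $\gamma\|Z_\perp\|\le1$. Hence $X^*/\sqrt{mn}+\gamma Z_\perp$ is a subgradient of the nuclear norm at $X^*$. The entries of $Z-Z_\perp$ are combinations of averages of $Z$ over planted rows and columns, so they are $\ll\delta$ in absolute value w.h.p. For feasible $X$, put $\ell=\sum_{i,j}|X_{ij}-X^*_{ij}|$. Then $\ip{X^*}{X^*-X}=\ell/2$, and the objective at $X$ exceeds that at $X^*$ by at least
\[
-\frac{\ell}{2\sqrt{mn}}+\frac{\gamma\delta\ell}2-\gamma\ip{Z-Z_\perp}{X-X^*}\ge\Big(\frac14-o(1)\Big)\gamma\delta\ell .
\]
This proves the first part.

For the second part, let $\hat p$ and $\hat q$ be the densities of $A$ and of its planted block. With high probability, $\hat p=p+o(\delta)$ and $\hat q=q+o(\delta)$. Put $t=(\hat q-\hat p)/(1-\hat p)$, so that $0\le t\le\min\{1,3\delta\}$, and let
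\[
X=\frac{mn}{MN}\Big((1-t)J+\frac t{\hat p}A\Big).
\]
Since $t/\hat p=O(1)$ and $mn\ll MN$, this matrix is feasible. It satisfies $\ip AX=mn\hat q=\ip A{X^*}$. Using $\|A\|_*\le\sqrt{\min\{M,N\}}\,\|A\|_F$, we obtain
\[
\|X\|_*\le\frac{mn}{\sqrt{MN}}+\frac{t\,mn}{\sqrt{\hat pL}}\ll\sqrt{mn}=\|X^*\|_* .
\]
Thus $X$ has a smaller objective value than $X^*$ for every $\gamma$.\qed

\end{document}
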